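# THE PRICE OF UNOBSERVED GROUP MEMBERSHIP IN NONPARAMETRIC MIXTURES

Claude

*Autonomous unpublished manuscript*

Bonhomme, Jochmans and Robin [2014] estimate smooth component densities of a multivariate mixture with no loss in rate from not observing group membership. We determine how far this conclusion extends. It can fail when the component of interest is small where the others are not. On a large enough β-Hölder ball, the minimax squared Hellinger risk rises from $n^{-\beta/(\beta+1)}$ to $n^{-\beta/(2\beta+1)}$ if the other components are bounded below and the remaining measurements have bounded likelihood ratios. On suitable subclasses there is also a polynomial penalty in the $L^1$, $L^2$, and uniform norms. These examples are extremal. Under a uniform rank condition, and for an arbitrary class of densities, a rate $n^{-a}$ from direct draws yields the rate $n^{-a/(1+2a)}$ from the mixture in Hellinger distance ($a<1/2$). For $a<1$ it yields $n^{-a/(1+a)}$ in $L^1$ and, for bounded densities, in $L^2$. It also yields $n^{-a/2}$, in probability and up to logarithms, in any totally bounded metric. None of the three exponents can be improved.

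*AMS subject classifications:* 62C20, 62G07, 62H30.

*Keywords and phrases:* finite mixture, latent structure, minimax lower bound, mutual information.

**1. Introduction.** Three conditionally independent measurements identify a finite mixture with linearly independent components (Hall and Zhou [2003]; Allman, Matias and Rhodes [2009]). Bonhomme, Jochmans and Robin [2014], henceforth BJR, turned this into an orthogonal-series estimator. Their Proposition 3 gives the usual univariate rates, and they conclude that unobserved group membership carries no rate penalty. The same message holds for hidden Markov models. De Castro, Gassiat and Lacour [2016] and Lehéricy [2018] construct adaptive estimators, and Abraham, Gassiat and Naulet [2023] find how the risk depends on the separation between two states. All these results concern smoothness classes and norm losses.

It is natural to ask whether they reflect a general principle. If a density can be estimated at some rate from direct draws, what rate is guaranteed when it is a component of a mixture? The closest general device that we know of runs the direct estimator on all subsamples and selects among the results. It was used for mixtures by Ashtiani, Ben-David and Mehrabian [2018] and for additive contamination by Ben-David, Bie, Kamath and Lechner [2023]. Imitating $m$ direct draws in this way produces $2^{O(m)}$ candidates, and selecting among them with $n$ observations adds an $L^1$ error of order $\sqrt{m/n}$.

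We show that, under a uniform rank condition and for $\sqrt n\lesssim m\lesssim n$, the worst-case additional error is of order $m/n$. We first construct smooth examples in which a polynomial penalty is unavoidable, even if everything except one component density is known. We then prove that no class of densities does worse. When the mixing proportions and the distributions of the other measurements are known, we also obtain the worst-case penalty for each configuration of those distributions. It vanishes exactly when those measurements reveal membership with positive probability.

The lower bounds build on two known observations. Densities are easier to estimate where they are small (Birgé [1986]; Patschkowski and Rohde [2016]), and a rare part of a distribution can encode the rest of it (Ben-David et al. [2023]). The upper bounds use a comparison with an erasure channel (Körner and Marton [1977]; Polyanskiy and Wu [2017]), an auxiliary Gaussian observation as in El Alaoui and Montanari [2022], and the chain-rule argument of Yang and Barron [1999]. Our contribution there is an approximate channel comparison that requires no lower bound on any density, together with a way to convert its error into a sharp risk bound.

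**2. Lower bounds on the penalty.**

2.1. *Terminology and notation.* There are $p\ge2$ groups and $q\ge3$ measurements. Measurement $i$ has density $f_{ij}$ in group $j$, with respect to a σ-finite Borel measure on a Euclidean space. Write $y=y_1$ and $z=(y_2,\dots,y_q)$. An *observation* $Y=(y,z)$ has density

$$P_\theta(y,z)=\sum_{j=1}^p\pi_jf_j(y)\,\nu_j(z),\qquad f_j\equiv f_{1j},\quad \nu_j(z)\equiv\prod_{i\ge2}f_{ij}(y_i),$$

where all $\pi_j>0$. The target is $f\equiv f_1$, and $g\equiv\sum_j\pi_jf_j$ is the marginal density of $y$. A *model* is any set $\Theta$ of values of $\theta=(\pi,\{f_{ij}\})$, and $\mathcal F$ is the set of targets that it allows.

For a loss $L$, let $R_n(L)$ be the minimax risk for $f$ given $n$ independent observations. Let $R^\circ_m(L)$ be the minimax risk over $\mathcal F$ given $m$ independent *direct draws* from $f$. Revealing membership in a sample of size $n$ provides about $\pi_1n$ direct draws. Estimators may be randomized. Our main losses are

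$$h^2(f,f')=\int(\sqrt f-\sqrt{f'})^2,\qquad \|f-f'\|_1,\qquad \|f-f'\|_2^2=\int(f-f')^2\rho,$$

where $\rho$ is a weight function, as in BJR. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the number $\eta$ below.

Let $\nu_*$ be the average of $\nu_2,\dots,\nu_p$, and define

$$\varphi_\nu(\eta)\equiv\int\frac{\eta\nu_1}{\eta\nu_1+\nu_*}\,\nu_1\,dz,\qquad \eta>0.$$

This is the mean posterior probability of group one among its own members, when $z$ is observed and the prior odds are $\eta$. The function $\varphi_\nu$ is continuous and nondecreasing, and $\varphi_\nu(\eta)/\eta$ is nonincreasing. By the Cauchy–Schwarz inequality,

$$\eta/2\le\varphi_\nu(\eta)\le\min\Big\{1,\ \eta\int\nu_1^2/\nu_*\Big\},\qquad 0<\eta\le1. \tag{2.1}$$

In particular, $\varphi_\nu(\eta)\asymp\eta$ when $\nu_1/\nu_*$ is bounded.

2.2. *Hellinger loss.* Let $y\in[-1,1]$, with Lebesgue measure. Fix a $C^\infty$ density $f_0$ that is supported in $[-3/4,0]$ and positive on $[-1/2,-1/4]$. For $\beta>0$ and $\xi>0$, let $\mathcal H$ be the set of densities with β-Hölder norm at most $M$ and $\|f-f_0\|_1\le\xi$. Here $M$ is any sufficiently large constant. The choice $\xi=2$ gives the whole Hölder ball.

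ASSUMPTION 1 (known background). *The proportions $\pi$, the $\nu_j$, and $f_2,\dots,f_p$ are fixed and known. The densities $f_2,\dots,f_p$ are bounded away from zero on $[0,1/4]$.*

Lower bounds under Assumption 1 carry over to every larger model.

THEOREM 1 (Hellinger loss). *Let Assumption 1 hold and let $\mathcal F=\mathcal H$. For large $n$, define $\eta_n$ by $n\varphi_\nu(\eta_n)\eta_n^{1+1/\beta}=1$. Then*

$$R_n^\circ(h^2)\asymp n^{-\beta/(\beta+1)},\qquad R_n(h^2)\ge c\,\eta_n .$$

*If the $\nu_j$ are linearly independent, then $R_n(h^2)\asymp\eta_n$.*

The direct rate is classical (Birgé [1986]). When $\varphi_\nu(\eta)\asymp\eta$, the rate in the mixture is $\eta_n\asymp n^{-\beta/(2\beta+1)}$.

2.3. *Integrated and uniform loss.* A penalty also appears in the two norms used by BJR.

THEOREM 2 (norm losses). *Let Assumption 1 hold and put $\epsilon_n=n^{-\beta/(2\beta+1)}$. There are classes $\mathcal G,\mathcal G'\subset\mathcal H$, not depending on $n$, with the following properties for large $n$.*

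*(i) On $\mathcal G$, $R_n(\|\cdot\|_1)\ge c\epsilon_n$. However, $\lceil n\varphi_\nu(\eta)\rceil$ direct draws, where $\eta\varphi_\nu(\eta)=\epsilon_n^2$, suffice to obtain $\sup_{\mathcal G}\mathbb E\|\hat f-f\|_\infty^2\le C\epsilon_n^2$.*

*(ii) Every estimator based on $n$ observations has $\sup_{\mathcal G'}\Pr[\|\hat f-f\|_\infty\ge c\epsilon_n]\ge1/2$. However, $\lceil n\varphi_\nu(\eta)\log n\rceil$ direct draws, where $\eta\varphi_\nu(\eta)=1/n$, suffice to obtain $\sup_{\mathcal G'}\mathbb E\|\hat f-f\|_\infty^2\le C\epsilon_n^2$.*

*The numbers of direct draws may be multiplied by any positive constant, at the cost of changing $C$.*

Part (i) gives the same gap in $\|\cdot\|_2$ for any integrable $\rho$ that is bounded away from zero. If $\varphi_\nu(\eta)\asymp\eta$, direct draws give the rate $n^{-\beta/(\beta+1)}$ on $\mathcal G$. Yet no estimator based on the mixture improves on the ordinary smoothness rate $n^{-\beta/(2\beta+1)}$ there.

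**3. Matching upper bounds for arbitrary classes.** We return to the general setting of Section 2.1. We need a uniform version of the rank condition of BJR that also fixes the labelling of the groups.

ASSUMPTION 2 (uniform rank). *For three of the measurements there are known bounded vector functions $\psi_i$, with first entry one, with the following property. Put $\Gamma_i=\int\psi_i\,(f_{i1},\dots,f_{ip})$. Then $(\pi,\{\Gamma_i\})$ stays in a compact set $\mathcal K$. On $\mathcal K$, all $\pi_j$ are positive, each $\Gamma_i$ has rank $p$ and a first row of ones, and no two distinct points differ by a relabelling of the groups.*

This holds on an $L^1$-neighborhood of any parameter that satisfies the rank condition of BJR. It restricts only finitely many moments. The bounds improve with what is known about the $\nu_j$, and we treat three cases together.

ASSUMPTION 3 (remaining measurements). *One of the following holds.*

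*(a) Assumption 2 holds, and $\varphi(\eta)\equiv\eta$.*

*(b) The proportions $\pi$ and the $\nu_j$ are known, the $\nu_j$ are linearly independent, and $\varphi\equiv\varphi_\nu$.*

*(c) Assumption 2 holds, $c\nu_j^0\le\nu_j\le C\nu_j^0$ for known densities $\nu_j^0$, and $\varphi\equiv\varphi_{\nu^0}$ satisfies $\varphi(\eta)\asymp\eta^\gamma$ on $(0,1]$ for some $0\le\gamma<1$.*

In case (a) every part of the mixture may be unknown. No case imposes smoothness, convexity, or an entropy bound.

THEOREM 3 (transfer of risk). *Let Assumption 3 hold. Let $\eta\in(0,1]$ satisfy $n\eta\varphi(\eta)\ge1$, and put $m=\lceil cn\varphi(\eta)\rceil$. Then*

$$R_{3n}(h^2)\le C\{R_m^\circ(h^2)+\eta\},\qquad R_{3n}(\|\cdot\|_1)\le C\big\{R_m^\circ(\|\cdot\|_1)+\sqrt{\eta\varphi(\eta)}\big\}.$$

*If $\rho f_j\le B$ for all $j$ throughout the model, then also*

$$R_{3n}(\|\cdot\|_2^2)\le C\{R_m^\circ(\|\cdot\|_2^2)+\eta\varphi(\eta)\}.$$

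*The constants depend only on $B$ and on the quantities fixed in Assumption 3.*

In case (a) the three remainders are of order $m/n$, $m/n$, and $(m/n)^2$. For every linearly independent $\nu$, Theorems 1 and 2(i) give classes on which the remainders in case (b) are attained.

The next result covers the uniform norm, bounded real parameters, and any other totally bounded notion of distance.

THEOREM 4 (arbitrary metrics). *Let Assumption 3 hold, and let $d$ be a totally bounded pseudometric on $\mathcal F$ with diameter at most one. Define $R^\circ_m(d)$ with $\mathcal F$-valued estimators. For large $n$, let $n\eta\varphi(\eta)=1$ and $m=\lceil cn\varphi(\eta)\rceil$. Then some estimator based on at most $Cn\log n$ observations satisfies*

$$\sup_{\theta\in\Theta}\Pr\big[d(\hat f,f)>C\{R_m^\circ(d)+1/n\}\log n\big]\le1/4 .$$

In case (a) we have $m\asymp\sqrt n$. Theorem 2(ii) shows that the value of $m$ is optimal up to logarithms.

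The estimators in Theorems 3 and 4 come from a minimax argument and depend on the model. We make no claim about their computational cost, and we do not know whether the logarithms in Theorem 4 are needed.

**4. Implications for convergence rates.**

4.1. *Worst-case exponents.* Rates below refer to distances, not to their squares.

COROLLARY 1 (exponents). *Let Assumption 3 hold with $\varphi(\eta)\asymp\eta^\gamma$, where $0\le\gamma\le1$. Suppose that direct draws give the rate $n^{-a}$ uniformly on $\mathcal F$. Then the mixture gives the rate $n^{-b}$ uniformly on $\Theta$, with $b$ as in Table 1. The last row holds in probability and up to logarithms. In each row, and for each $a$ in the stated range, there is such a model in which $b$ cannot be increased.*

TABLE 1. *Worst-case rate exponents*

| distance | range of $a>0$ | $1/b$ | $b$ when $\gamma=1$ |
|---|---|---|---|
| Hellinger | $a<1/2$ | $1/a+2\gamma$ | $a/(1+2a)$ |
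| $L^1$, or $L^2$ with $\rho f_j\le B$ | $a<(1+\gamma)/2$ | $1/a+2\gamma/(1+\gamma)$ | $a/(1+a)$ |
| any totally bounded metric (sharp for the uniform norm) | $a<(1+\gamma)/2$ | $(1+\gamma)/a$ | $a/2$ |

The examples do not rely on weak identification. If the rank condition of BJR holds at $f=f_0$ and $\xi$ is small, then the models of Section 2 satisfy Assumption 2.

4.2. *Impact of $q$.* BJR note that additional measurements make identification easier. They need not improve the exponents. Indeed,

$$\int\nu_1^2/\nu_*\le(p-1)\prod_{i\ge2}\int f_{i1}^2/f_{i2}.$$

By (2.1), $\gamma=1$ for every fixed $q$ as soon as the factors on the right are finite.

What helps is a likelihood ratio with a heavy tail. Take $p=2$, let $f_{21}$ be uniform on $[-1,1]$, and let $f_{22}(y)\propto(1+y)^{1/\gamma}$ with $0<\gamma<1$. If measurements $3,\dots,q$ have likelihood ratios bounded above and below, then $\varphi_\nu(\eta)\asymp\eta^\gamma$. The minimax risk in Theorem 1 is then of order $n^{-\beta/(1+\beta+\gamma\beta)}$.

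COROLLARY 2 (absence of a penalty). *Let Assumption 3(b) hold.*

*(i) If $\int_{\{\nu_*=0\}}\nu_1>0$, then in every model the bounds of Theorem 3 hold with $m=\lceil cn\rceil$ and the parametric remainders $n^{-1}$, $n^{-1/2}$, and $n^{-1}$.*

*(ii) Otherwise, under Assumption 1, $R_n/R_n^\circ\to\infty$ for $h^2$ on $\mathcal H$ and for $\|\cdot\|_1$ on $\mathcal G$.*

## APPENDIX

We use the following known results.

(F1) For $k\ge8$ there is a set $\mathcal V_k\subset\{0,1\}^k$ of at least $2^{k/8}$ words at mutual Hamming distance at least $k/8$ (Tsybakov [2009], Lemma 2.9).

(F2) Suppose that $N$ distributions have Kullback–Leibler divergence at most $\kappa$ from a common distribution. Any rule that selects among them from $n$ draws errs with average probability at least $1-(n\kappa+\log2)/\log N$. This is Fano's inequality.

(F3) For a finite set $\mathcal N$ of densities there is an $\mathcal N$-valued estimator with the following property. Given $m$ draws from any density $f$, and for every $x>0$,

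$$h^2(\hat f,f)\le C\Big\{\min_{f'\in\mathcal N}h^2(f',f)+\frac{1+\log|\mathcal N|+x}{m}\Big\}$$

with probability at least $1-e^{-x}$ (Birgé [2006]).

(F4) The class $\mathcal H$ has a $\delta$-net in the uniform norm of log-cardinality at most $C\delta^{-1/\beta}$ (Kolmogorov and Tikhomirov [1961]).

(F5) Let $V$ be a finitely valued random vector, and let $Z_\lambda=\sqrt\lambda V+W$ with $W$ an independent standard normal vector. Write $\operatorname{mmse}(V\mid T)=\mathbb E\|V-\mathbb E[V\mid T]\|^2$. Then $I(V;Z_\lambda)=\frac12\int_0^\lambda\operatorname{mmse}(V\mid Z_s)\,ds$, and the integrand is nonincreasing (Guo, Shamai and Verdú [2005]).

(F6) Let a real function be convex and lower semicontinuous in an argument ranging over a compact convex set, and affine in a second argument ranging over a convex set. Then the minimum over the first and the supremum over the second commute (Fan [1953]).

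*A family of densities.* Let $\chi$ be a $C^\infty$ density with compact support in $(0,1)$. For $k\ge32$ and $v\in\mathcal V_k$, define a density on $(0,1/4)$ by

$$s_v(y)=8\sum_{i=0}^{k-1}\chi(8ky-2i-v_i).$$

Take $0<\sigma\le1$, $0<\eta\le2k^{-\beta}$, and $0\le\varepsilon\le(\sigma/k)^\beta$, with $\eta+\varepsilon$ small. Put

$$f_v(y)=(1-\eta-\varepsilon\sigma)f_0(y)+\eta\,s_v(y)+\varepsilon\,s_v\big((y+\tfrac12)/\sigma\big). \tag{A.1}$$

The word $v$ is thus written twice, once where $f_0$ vanishes and once where it is positive. The Hölder norms are bounded by a constant and $\|f_v-f_0\|_\infty\le C(\eta+\varepsilon)$, so $f_v\in\mathcal H$. For distinct words,

$$h^2(f_v,f_{v'})\ge\eta/4,\qquad\|f_v-f_{v'}\|_1\ge\varepsilon\sigma/4,\qquad\|f_v-f_{v'}\|_\infty\ge\varepsilon. \tag{A.2}$$

Define $f^*$ by (A.1) with $s_v$ replaced by the uniform density on $(0,1/4)$. Let $P_v$ and $P^*$ be the corresponding mixtures. They differ only when $y$ lies in one of two intervals. On $(0,1/4)$ we have $|f_v-f^*|\le C\eta$ and, by Assumption 1, $P^*\ge c(\eta\nu_1+\nu_*)$. On $(-1/2,-1/2+\sigma/4)$ we have $|f_v-f^*|\le C\varepsilon$ and $P^*\ge c\nu_1$. Hence

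$$\operatorname{KL}(P_v\|P^*)\le\iint\frac{(P_v-P^*)^2}{P^*}\le C\{\eta\varphi_\nu(\eta)+\varepsilon^2\sigma\}.$$

By (F1) and (F2), there is a $c_0>0$ such that $v$ is misidentified with average probability at least $1/2$ whenever

$$n\{\eta\varphi_\nu(\eta)+\varepsilon^2\sigma\}\le c_0k. \tag{A.3}$$

Under (A.3), therefore, every estimator errs by at least half the minimal distance between the $f_v$, with probability at least $1/2$, for some $v$.

PROOF OF THEOREM 1. Take $\varepsilon=0$, $k=\lceil A\eta_n^{-1/\beta}\rceil$, and $\eta=k^{-\beta}$, where $A=\max\{1,1/c_0\}$. Then $\eta\le\eta_n$, so $n\eta\varphi_\nu(\eta)\le\eta_n^{-1/\beta}\le c_0k$. By (A.2) and (A.3), $R_n(h^2)\ge c\eta_n$.

For direct draws, $\operatorname{KL}(f_v\|f^*)\le C\eta$. The same argument with $\varphi_\nu$ replaced by one gives $R^\circ_n(h^2)\ge cn^{-\beta/(\beta+1)}$. The reverse inequality follows from (F3) and (F4) with $\delta=n^{-\beta/(\beta+1)}$, because $h^2\le2\|\cdot\|_\infty$.

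Finally, apply Theorem 3, which is proved independently below, with $\eta=\eta_n$. Then $m\asymp\eta_n^{-(\beta+1)/\beta}$, so $R_m^\circ(h^2)\le C\eta_n$ and $R_{3n}(h^2)\le C\eta_n$. Since $\eta_{3n}\asymp\eta_n$, the claim follows. □

PROOF OF THEOREM 2. For each level $l\ge l_0$, with $l_0$ large, put $\varepsilon_l=2^{-l\beta}$ and

$$(k_l,\sigma_l)=(2^l,1)\ \text{ for }\mathcal G,\qquad(k_l,\sigma_l)=(32,\,32\cdot2^{-l})\ \text{ for }\mathcal G'.$$

Define $\zeta_l$ by $\zeta_l\varphi_\nu(\zeta_l)=\varepsilon_l^2\sigma_l$. By (2.1), and because $\varphi_\nu(\eta)/\eta$ is nonincreasing,

$$\varepsilon_l^2\sigma_l\le\zeta_l\le\sqrt2\,\varepsilon_l,\qquad\zeta_{l+1}\le2^{-\beta}\zeta_l. \tag{A.4}$$

Each class consists of the densities (A.1) with $(k,\sigma,\eta,\varepsilon)=(k_l,\sigma_l,\zeta_l,\varepsilon_l)$, over all $l\ge l_0$ and $v\in\mathcal V_{k_l}$.

At level $l$, condition (A.3) reads $2n\le c_02^{l(2\beta+1)}$. Let $\ell$ be the first level at which it holds. Then $\varepsilon_\ell\asymp\epsilon_n$, and (A.2) gives both lower bounds. Moreover, $\zeta_\ell\varphi_\nu(\zeta_\ell)\asymp k_\ell/n$. In both parts, the number $\eta$ in the theorem therefore satisfies $\eta\asymp\zeta_\ell$ and $n\varphi_\nu(\eta)\asymp k_\ell/\zeta_\ell$.

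We turn to direct draws. Let $f\ne f'$ belong to the class, and let $l$ be the smaller of their levels. Then $\|f-f'\|_\infty\le C\varepsilon_l$. Also $h^2(f,f')\ge c\zeta_l$. Within a level this is (A.2). Across levels it holds because the masses of $(0,1/4)$ are $\zeta_l$ and at most $2^{-\beta}\zeta_l$. By (A.4), $\varepsilon_l\le\varepsilon_\ell(1+\zeta_l/\zeta_\ell)$. Consequently, throughout the class,

$$\|f-f'\|_\infty\le C\varepsilon_\ell\{1+h^2(f,f')/\zeta_\ell\}. \tag{A.5}$$

Let $\mathcal N$ contain the members of level at most $\ell$. A member of level $l\ge\ell$ satisfies

$$h^2(f,f_0)\le\zeta_l+\int_{\{f_0>0\}}\frac{(f-f_0)^2}{f_0}\le\zeta_l+C(\zeta_l^2+\varepsilon_l^2\sigma_l)\le C\zeta_\ell.$$

Thus every member is within $C\zeta_\ell$ of $\mathcal N$ in $h^2$. Further, $\log|\mathcal N|$ is at most $Ck_\ell$ for $\mathcal G$ and at most $C\log n$ for $\mathcal G'$. With the stated numbers of draws, (F3) gives $\mathbb E\,h^4(\hat f,f)\le C\zeta_\ell^2$. Inequality (A.5) completes the proof. □

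The upper bounds rest on two lemmas. The first provides functions of $z$ that approximately extract $f$ from the mixture. The function $\omega_0$ plays the role that whitening and diagonalization play in BJR.

LEMMA 1 (weights). *Let Assumption 3 hold, let $\eta\le1$ and $n\eta\varphi(\eta)\ge1$, and put $K=C/\varphi(\eta)\ge1$ for a large enough $C$. From a sample $S$ of $n$ observations one can construct functions $\omega_0(z)$ and $\omega(z)$ with the following properties for every $\theta$. The nonnegative numbers $\delta_0,\alpha,\delta$ and the event $\mathcal E$ depend on $(\theta,S)$.*

*(i) $|\omega_0|\le C$ and $|\int\omega_0P_\theta\,dz-f|\le\delta_0g$, where $\delta_0\le C$ and $\mathbb E\delta_0^2\le C/n$.*

*(ii) On an event $\mathcal E$ of probability at least $1-C/n$,*

$$|\omega|\le K,\qquad\int\omega^2P_\theta\,dz\le K(f+\eta g),\qquad\Big|\int\omega P_\theta\,dz-f\Big|\le\alpha f+\delta g,\qquad\alpha\le\tfrac14,\quad\delta^2\le K\eta. \tag{A.6}$$

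*Moreover, $\mathbb E[(\alpha^2+\delta^2/\eta)1_{\mathcal E}]\le C\eta$.*

PROOF. (i) In case (b), linear independence gives bounded functions $u_j$ with $\int u_j\nu_k=1\{j=k\}$. Take $\omega_0=u_1/\pi_1$.

In the other cases, write $x_{ij}$ for the columns of $\Gamma_i$. Consider the map

$$(\pi,\{\Gamma_i\})\mapsto\sum_j\pi_j\bigotimes_ix_{ij}=\mathbb E\bigotimes_i\psi_i(y_i).$$

A three-way decomposition whose factors have full column rank is unique up to scale and order (Kruskal [1977]). The first rows fix the scale and Assumption 2 fixes the order, so the map is injective on $\mathcal K$.

Its derivative is injective too, in directions that keep the first rows fixed. To see this, contract a vanishing derivative in two of the three directions with the vectors dual to the $j$th columns. The result shows that, in the remaining direction, $\dot x_{ij}$ is a multiple of $x_{ij}$. The first entries of these vectors are zero and one, so $\dot x_{ij}=0$. It follows that $\dot\pi=0$. By compactness, the inverse map is Lipschitz on the image of $\mathcal K$.

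The minimum-distance estimator $(\hat\pi,\{\hat\Gamma_i\})\in\mathcal K$ thus has mean squared error at most $C/n$. Choose $i\ne1$ among the three measurements, and let $\omega_0$ be the first entry of $\hat\Gamma_i^+\psi_i(y_i)/\hat\pi_1$. Then $\pi_j\int\omega_0\nu_j-1\{j=1\}$ is bounded by a constant times the estimation error. As $f_j\le g/\pi_j$, this proves (i).

(ii) In case (a), take $\omega=\omega_0$, $\alpha=0$, and $\delta=\delta_0$, and use $n\eta^2\ge1$.

In case (b), put $w=\eta\nu_1/(\eta\nu_1+\nu_*)$ and abbreviate $\varphi=\varphi(\eta)$. Then $\int w^2\nu_1\le\int w\nu_1=\varphi$. Since $w\nu_*\le\eta\nu_1$, for $j\ge2$ we have $\int w\nu_j\le p\eta$ and $\int w^2\nu_j\le p\eta\varphi$. Set

$$\omega=\frac1{\pi_1\varphi}\Big(w-\sum_{j\ge2}u_j\int w\nu_j\Big).$$

Then $\int\omega P_\theta\,dz=f$ and $|\omega|\le C/\varphi$. Because $\eta\le2\varphi$, we also have $\int\omega^2\nu_1\le C/\varphi$ and $\int\omega^2\nu_j\le C\eta/\varphi$ for $j\ge2$. So (A.6) holds with $\alpha=\delta=0$.

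In case (c), let $\mathcal Z=\{\nu_*^0\le A\eta\nu_1^0\}$. Splitting the integral that defines $\varphi$ gives

$$\varphi(\eta)\le\int_{\mathcal Z}\nu_1^0+\frac2A\varphi(A\eta).$$

As $\gamma<1$, the last term is at most $\varphi(\eta)/2$ for a large constant $A$. Hence $\int_{\mathcal Z}\nu_1\ge c\varphi$, and $\int_{\mathcal Z}\nu_j\le C\eta\int_{\mathcal Z}\nu_1$ for $j\ge2$. It follows that $\mu=\Pr[z\in\mathcal Z]\ge c\varphi$, and that the density of $y$ given $z\in\mathcal Z$ differs from $f$ by at most $C\eta g$.

Let $\hat\mu$ be the sample frequency of $\mathcal Z$. Put $\omega=1_{\mathcal Z}/\hat\mu$, with $\omega=0$ if $\hat\mu=0$, and let $\mathcal E=\{|\hat\mu/\mu-1|\le1/5\}$. On $\mathcal E$, (A.6) holds with $\alpha=|\mu/\hat\mu-1|$ and $\delta=C\eta$. Moreover, $\mathbb E[\alpha^21_{\mathcal E}]\le C/(n\varphi)\le C\eta$. Finally, $\eta\le2\varphi$ implies $n\varphi\ge\sqrt{n/2}$, so Chernoff's bound gives $\Pr[\mathcal E^c]\le C/n$. □

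The second lemma compares the information in one direct draw with that in one observation.

LEMMA 2 (information). *Let $\theta$ take finitely many values and be jointly distributed with a variable $Z$. Given $(\theta,Z)$, let $X$ have density $f$ and let $Y$ have density $P_\theta$. Suppose that one function $\omega$ satisfies (A.6) for every value of $\theta$, with $\eta\le1\le K$. Then, for an absolute constant $C$,*

$$I(Z;X)\le C\big\{K\,I(Z;Y)+\eta+\mathbb E[\alpha^2+\delta^2/\eta]\big\}.$$

PROOF. A subscript $Z$ denotes expectation over $\theta$ given $Z$, and a bar denotes unconditional expectation. Put $\operatorname{kl}(x,x')=x\log(x/x')-x+x'$ and

$$D(y)=\int\operatorname{kl}(P_Z,\bar P)\,dz,\qquad\Delta(y)=\int\omega(P_Z-\bar P)\,dz,\qquad r=\bar f+\eta\bar g.$$

Then $\mathbb E\int D=I(Z;Y)$, and $D\ge\operatorname{kl}(g_Z,\bar g)$ by the log-sum inequality. The identity $\mathbb E\operatorname{kl}(f_Z,r)=\mathbb E\operatorname{kl}(f_Z,\bar f)+\operatorname{kl}(\bar f,r)$ gives

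$$I(Z;X)\le\mathbb E\int\operatorname{kl}(f_Z,r)\,dy. \tag{A.7}$$

Points with $r=0$ contribute nothing. Fix $y$ with $r>0$, and for $x\ge0$ let

$$G(x)=\operatorname{kl}(r+x,r)=\int_0^x\log(1+s/r)\,ds.$$

This function is convex and increasing in $x$, and decreasing in $r$. It satisfies $G(x)\le x^2/(2r)$ and $G(Ax)\le A^2G(x)$ for $A\ge1$. Also $\operatorname{kl}(x,r)\le3G(|x-r|)$. For $x<r$ this follows from $\operatorname{kl}(x,r)\le(r-x)^2/r$ and $G(r)\ge r/3$.

Apply the inequality $\operatorname{kl}(x,x')\ge tx-x'(e^t-1)$ with $t=u\omega/K$, for real $u$. Since $|\omega|\le K$, we have $e^t-1-t\le(\omega/K)^2(e^{|u|}-1-|u|)$. Since $\int\omega^2\bar P\,dz\le Kr$, integration over $z$ yields

$$KD\ge u\Delta-r(e^{|u|}-1-|u|).$$

Maximizing over $u$ gives $G(|\Delta|)\le KD$.

By (A.6),

$$|f_Z-r|\le|\Delta|+(\alpha f)_Z+\overline{\alpha f}+(\delta g)_Z+\overline{\delta g}+\eta\bar g.$$

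If $f_Z>2r$, then $(\alpha f)_Z\le f_Z/4\le|f_Z-r|/2$, and this term can be absorbed on the left. The properties of $G$ therefore give

$$\operatorname{kl}(f_Z,r)\le C\Big\{KD+G((\alpha f)_Z)1\{f_Z\le2r\}+G(\overline{\alpha f})+G((\delta g)_Z)+G(\overline{\delta g})+\eta\bar g\Big\}.$$

By Cauchy–Schwarz, $(\alpha f)_Z^2\le(\alpha^2f)_Zf_Z$. So the second term is at most $(\alpha^2f)_Z$, and likewise the third is at most $\overline{\alpha^2f}$.

For the fourth term there are two cases. If $g_Z\le2\bar g$, the same argument and $r\ge\eta\bar g$ bound it by $(\delta^2g)_Z/\eta$. If $g_Z>2\bar g$, then $(\delta g)_Z\le2\sqrt{K/\eta}\cdot\eta(g_Z-\bar g)$, whence

$$G((\delta g)_Z)\le\frac{4K}{\eta}\,G\big(\eta(g_Z-\bar g)\big)\le\frac{4K}{\eta}\operatorname{kl}(\eta g_Z,\eta\bar g)\le4KD.$$

By Jensen's inequality, the fifth term is at most the expectation of the fourth. Substituting these bounds into (A.7) proves the lemma. □

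*Comparison of samples.* The following construction is used in both remaining theorems. Take $n$ large, draw $\theta$ from a finitely supported prior, and draw the sample $S$ of Lemma 1. We work conditionally on $\mathcal E$. This leaves the law of further data given $(\theta,S)$ unchanged and at most doubles the moment bounds in Lemma 1. Removing the conditioning changes any bounded risk by at most $C/n$.

Let $T$ be any variable that includes $S$, and let $Z$ be arbitrary. Let $X$ and $Y$ be fresh, meaning that their laws given $(\theta,T,Z)$ are $f$ and $P_\theta$. Applying Lemma 2 conditionally on $T$ and averaging gives

$$I(Z;X\mid T)\le K_1I(Z;Y\mid T)+C\eta,\qquad K_1=C_1/\varphi(\eta). \tag{A.8}$$

The constant $C_1\ge1$ can be increased without changing $C$.

Let $\tilde X$ consist of $n$ fresh direct draws, each independently kept with probability $1/K_1$ and erased otherwise. Let $Y^n$ be $n$ fresh observations. Replace the coordinates of $\tilde X$ by those of $Y^n$, one at a time. Given the other coordinates, a possibly erased draw carries $1/K_1$ times the information in a direct draw. By the chain rule and (A.8), each replacement loses at most $C\eta/K_1$. Thus

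$$I(Z;\tilde X\mid T)\le I(Z;Y^n\mid T)+\tau,\qquad\tau=Cn\eta\varphi(\eta)/C_1. \tag{A.9}$$

Put $m=\lceil n/(2K_1)\rceil$. Since $n\varphi(\eta)\ge\sqrt{n/2}$, at least $m$ draws are kept with probability at least $1-C/n$. For each of our losses there is therefore an estimator $f^\circ(\tilde X)$ whose risk, for every $\theta$, is at most

$$\bar R\equiv R_m^\circ+C/n.$$

PROOF OF THEOREM 3. The losses are bounded on $\mathcal F$ and the remainders are at least $1/n$, so we may take $n$ large. Write $\varepsilon^2=\eta\varphi(\eta)$.

Each of the three losses is convex in each argument. Each can also be written as $L(f,f')=\|\Phi(f)-\Phi(f')\|^2$ in a separable Hilbert space. The maps are, respectively,

$$\Phi(f)=\sqrt f,\qquad\Phi(f)(y,u)=1\{0<u<f(y)\},\qquad\Phi(f)=f\sqrt\rho .$$

They are bounded on the convex hull of $\mathcal F$.

*Step 1: an auxiliary observation.* Under the prior, $V=\Phi(f)$ lies in a finite-dimensional subspace. Let $Z=\sqrt\lambda V+W$, where $W$ is standard normal in that subspace and independent of everything else. For any data $T$, (F5) applied conditionally gives

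$$\tfrac\lambda2\operatorname{mmse}(V\mid T,Z)\le I(Z;\theta\mid T)\le\tfrac\lambda2\operatorname{mmse}(V\mid T). \tag{A.10}$$

For fresh data $U$ we have $I(Z;\theta\mid S,U)=I(Z;\theta\mid S)-I(Z;U\mid S)$. Also, $\operatorname{mmse}(V\mid S,\tilde X)\le\mathbb E\|V-\Phi(f^\circ)\|^2\le\bar R$. By (A.9) and (A.10),

$$J\equiv I(Z;\theta\mid S,Y^n)\le I(Z;\theta\mid S,\tilde X)+\tau\le\lambda\bar R/2+Cn\varepsilon^2. \tag{A.11}$$

*Step 2: removing the auxiliary observation.* Take $n$ further observations. By the chain rule and the data-processing inequality,

$$\sum_{t=n}^{2n-1}I(Z;Y_{t+1}\mid S,Y^t)\le J.$$

Choose a $t$ whose term is at most $J/n$. Put $T=(S,Y^t)$, $\hat f=\mathbb E[f\mid T]$, and $\tilde f=\mathbb E[f\mid T,Z]$. The estimator $\hat f$ uses at most $3n$ observations and does not involve $Z$.

Let $f'$ be a conditionally independent copy of $f$ given $(T,Z)$. Convexity and (A.10) give

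$$\mathbb E L(f,\tilde f)\le\mathbb E L(f,f')=2\operatorname{mmse}(V\mid T,Z)\le4J/\lambda.$$

As $L(f,\hat f)\le2L(f,\tilde f)+2L(\tilde f,\hat f)$, it remains to bound $\mathbb EL(\tilde f,\hat f)$ and to choose $\lambda$.

For Hellinger loss take $\lambda=n\varphi(\eta)$, so that $J/\lambda\le C(\bar R+\eta)$ by (A.11). Since $h^2\le\operatorname{KL}$, (A.8) gives

$$\mathbb E\,h^2(\tilde f,\hat f)\le I(Z;X\mid T)\le K_1J/n+C\eta\le C(\bar R+\eta).$$

For the other losses we use the notation of Lemma 2, conditionally on $T$. By Lemma 1(i),

$$|\tilde f-\hat f|\le C\int|P_Z-\bar P|\,dz+(\delta_0g)_Z+\overline{\delta_0g}.$$

Cauchy–Schwarz and the inequality $(\sqrt x-\sqrt{x'})^2\le\operatorname{kl}(x,x')$ then yield

$$(\tilde f-\hat f)^2\le C(g_Z+\bar g)\big\{D+(\delta_0^2g)_Z+\overline{\delta_0^2g}\big\}.$$

The expected integral of the expression in braces is at most $(J+C)/n$. Using $\int(g_Z+\bar g)=2$ for the first norm and $\rho g\le B$ for the second,

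$$\mathbb E\|\tilde f-\hat f\|_1\le C\sqrt{(J+1)/n},\qquad\mathbb E\|\tilde f-\hat f\|_2^2\le C(J+1)/n.$$

For $L^1$ loss take $\lambda=n\varepsilon$. Then $J/\lambda\le C(\bar R+\varepsilon)$ and $(J+1)/n\le C(\bar R+\varepsilon)^2$. For squared $L^2$ loss take $\lambda=n$, so that $(J+1)/n\le C(\bar R+\varepsilon^2)$. In all three cases the Bayes risk obeys the bound in the theorem, with constants that do not depend on the prior.

*Step 3: from priors to the minimax risk.* Choose a probability measure equivalent to the dominating measure on the sample space. Consider the rules $u$ with values in a fixed closed ball of the Hilbert space that contains $\Phi(\operatorname{conv}\mathcal F)$. They form a weakly compact convex subset of the associated $L^2$ space. On this set, $u\mapsto\mathbb E_\theta\|u-\Phi(f)\|^2$ is convex and norm-continuous, hence weakly lower semicontinuous. By (F6), applied with the finitely supported priors, one rule $u$ obeys the bound for all $\theta$.

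From a countable dense subset of $\mathcal F$, select the first $\check f$ that minimizes $\|\Phi(\check f)-u\|^2$ up to $1/n$. Then $L(\check f,f)\le4\|u-\Phi(f)\|^2+2/n$, which proves the theorem. □

PROOF OF THEOREM 4. Since $n\eta\varphi(\eta)=1$, we can choose $C_1$ so that $\tau\le1/200$ and $m\le\pi_1n/2$. Let $\mathcal A$ be a finite $(1/n)$-net of $\mathcal F$. After adjusting the constant in $\bar R$, we may assume that the direct estimator takes values in $\mathcal A$.

For $s=0,1,\dots$ we construct data $T_s$, containing $S$ and using at most $(s+2)n$ observations, and an $\mathcal A$-valued variable $Z_s$, such that

$$I(Z_s;\theta\mid T_s)\le J_s\equiv2^{-s}n+2\tau,\qquad\mathbb E\,d(Z_s,f)\le(2s+1)\bar R. \tag{A.12}$$

The variable $Z_s$ is allowed to depend on $\theta$.

Let $T_0$ consist of $S$, $n$ fresh observations, and any random seed that the direct estimator needs. With probability at least $1-C/n$, at least $m$ of the fresh observations come from group one. Let $Z_0$ be the direct estimator applied to the first $m$ of them, or a fixed element of $\mathcal A$ if there are too few. Given $T_0$, it takes at most $2^n$ values. So (A.12) holds for $s=0$.

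Given $(T_s,Z_s)$, draw fresh $\tilde X$ and $Y^n$. Suppose first that $I(Z_s;\tilde X\mid T_s)>J_s/2$. Put $Z_{s+1}=Z_s$ and $T_{s+1}=(T_s,Y^n)$. By (A.9),

$$I(Z_s;\theta\mid T_{s+1})=I(Z_s;\theta\mid T_s)-I(Z_s;Y^n\mid T_s)\le J_s/2+\tau=J_{s+1}.$$

Suppose next that $I(Z_s;\tilde X\mid T_s)\le J_s/2$. Keep $T_{s+1}=T_s$. Draw $Z_{s+1}$ from the law of $Z_s$ given $(T_s,\tilde X)$, conditionally independently of $\theta$. Then

$$I(Z_{s+1};\theta\mid T_s)\le I(Z_{s+1};\tilde X\mid T_s)=I(Z_s;\tilde X\mid T_s)\le J_{s+1}.$$

The pairs $(Z_{s+1},f^\circ)$ and $(Z_s,f^\circ)$ have the same law. Two uses of the triangle inequality give $\mathbb E\,d(Z_{s+1},f)\le\mathbb E\,d(Z_s,f)+2\bar R$. This proves (A.12).

Stop at $s=\lceil\log_2(100n)\rceil$, where $J_s\le1/50$. Let $\hat f$ be a draw from the law of $Z_s$ given $T_s$. This is an estimator. By Pinsker's inequality, the laws of $(\theta,\hat f)$ and $(\theta,Z_s)$ are within $1/10$ in total variation. Markov's inequality and removal of the conditioning on $\mathcal E$ give

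$$\Pr[d(\hat f,f)>10(2s+1)\bar R]\le1/5+C/n\le1/4.$$

Finally, randomized $\mathcal A$-valued rules form a weakly compact convex set on which these probabilities are linear and continuous. By (F6), one rule satisfies the bound for every $\theta$. □

PROOF OF COROLLARY 1. For the first row, apply Theorem 3 with $\eta\asymp n^{-2b}$. For the second, take $\eta\asymp n^{-2b/(1+\gamma)}$. In both cases $m^{-a}\asymp n^{-b}$, and the restriction on $a$ ensures that $n\eta\varphi(\eta)\ge1$ for large $n$. The third row follows from Theorem 4, where $m\asymp n^{1/(1+\gamma)}$.

For sharpness, take linearly independent $\nu_j$ with $\varphi_\nu(\eta)\asymp\eta^\gamma$, bounded $f_2,\dots,f_p$ as in Assumption 1, and $\rho=1$. The three rows are attained by

- Theorem 1, with $2a=\beta/(\beta+1)$;
- Theorem 2(i), with $1/a=1/\beta+2/(1+\gamma)$;
- Theorem 2(ii), with $a=(1+\gamma)\beta/(2\beta+1)$.

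As $\beta$ ranges over $(0,\infty)$, these values cover the stated ranges of $a$. □

PROOF OF COROLLARY 2. By dominated convergence, $\varphi_\nu(0+)=\int_{\{\nu_*=0\}}\nu_1$. If this is positive, apply Theorem 3 with $\eta=1/(n\varphi_\nu(0+))$ for large $n$.

Suppose that it is zero. In Theorem 1,

$$\eta_n\,n^{\beta/(\beta+1)}=\varphi_\nu(\eta_n)^{-\beta/(\beta+1)}\to\infty.$$

On $\mathcal G$, the proof of Theorem 2 shows that, for every level $\ell$, the error is $O(2^{-\ell\beta})$ given $k_\ell/\zeta_\ell=2^{\ell(2\beta+1)}\varphi_\nu(\zeta_\ell)$ direct draws. Since $\varphi_\nu(\zeta_\ell)\to0$, we get $R_n^\circ(\|\cdot\|_1)=o(\epsilon_n)$, whereas $R_n(\|\cdot\|_1)\ge c\epsilon_n$. □
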